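\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Which Codes Admit a Delay-Optimal Retrieving Scheme? The Price of Unknown Arrivals under Exponential Downloading Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dispatcher uses $L$ threads to read files stored with an $(n,k)$ maximum-distance-separable (MDS) code. Chunk downloading times are i.i.d.\ exponential with mean $1/\mu$. When $n\ge L+k-1$, one greedy scheme is known to minimize the mean delay for every arrival sequence, so advance knowledge of the traffic has no value. We ask what this knowledge is worth for other codes.

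We consider arbitrary finite arrival sequences and allow preemption. We show that a delay-optimal on-line scheme exists if and only if $k=1$, $n=k$, or $n\ge L+k-2$. As $k/n\to1$ and $L/k\to\infty$, the smallest worst-case excess delay of an on-line scheme is $(1-1/d+o(1))/\mu$, where $d=n-k+1$ is the distance of the code, and a non-preemptive greedy scheme attains it. For every $L$, and even when files use different MDS codes, the same scheme is within $2/\mu$ of the optimum. The previous guarantees grow logarithmically with $L$.
\end{abstract}

\section{INTRODUCTION}

Erasure codes protect stored files against failures, and they also speed up reads. Any $k$ of the $n$ chunks of an MDS code restore the file, so a dispatcher can request extra chunks and drop the slowest ones. With only $L$ threads, it must decide how to divide them among the waiting requests.

Chen \emph{et al.}~\cite{chen} solved this problem for i.i.d.\ exponential downloading times when $n\ge L+k-1$: all threads should serve the oldest request. This rule is optimal for every arrival process, so a dispatcher that knew all future arrival times could do no better. However, the condition asks for $L-1$ parity chunks per file, and the analysis without it was left open in~\cite{chen}. Even the introductory example of that paper, a $(4,2)$ code with four threads, does not satisfy it.

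With fewer parity chunks, a request cannot always occupy all threads. A nearly finished request then plays two roles. It is the quickest to complete, but it also keeps the most threads busy per chunk still needed, which makes it worth saving for the moment when threads would fall idle. Which role matters more depends on what arrives next. This leads to our question: \emph{for which codes does the dispatcher need to know the future traffic, and how much delay does it lose by not knowing it?}

Our contributions are as follows. They assume i.i.d.\ exponential downloading times with mean $1/\mu$, and concern the mean delay over arbitrary finite arrival sequences, with preemption allowed.
\begin{itemize}
\item We prove that a delay-optimal on-line scheme exists exactly when $k=1$, $n=k$, or $n\ge L+k-2$ (Theorems~\ref{thm:opt} and~\ref{thm:none}). For $k\ge2$, optimality is therefore possible with no redundancy or with at least $L-2$ parity chunks, and with nothing in between. For the $(4,2)$ code, the greedy scheme is optimal with four threads, and no on-line scheme is optimal with five.
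\item We prove that a non-preemptive greedy scheme is within $2/\mu$ of the optimum for any $L$ and any mixture of MDS codes (Theorem~\ref{thm:two}). This removes the logarithmic term from the guarantees of Sun \emph{et al.}~\cite{sun}.
\item For a single code we obtain the bound $(k/n-1/d+k/L)/\mu$, where $d=n-k+1$ (Theorem~\ref{thm:single}). We prove a matching lower bound for all on-line schemes as $k/n\to1$ and $L/k\to\infty$ (Theorem~\ref{thm:limit}). In that limit, knowing the traffic is worth $(1-1/d)/\mu$ per request in the worst case. For a single parity chunk, this is half a chunk downloading time.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Sections~\ref{sec:opt} and~\ref{sec:none} classify the codes. Section~\ref{sec:greedy} bounds the delay of the greedy scheme, Section~\ref{sec:limit} proves the matching lower bound, and Section~\ref{sec:end} concludes.

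\section{RELATED WORK}\label{sec:related}

The delay of coded storage has been studied both when the disks are the bottleneck~\cite{huang,shah,joshi} and when the threads are~\cite{liang,chen,sun}. We work in the second model.

The closest work is that of Sun \emph{et al.}~\cite{sun}, who allow each file its own code. Let $d_{\min}$ be the smallest code distance. For exponential times, they show that the preemptive scheme SERPT-R is optimal when $d_{\min}\ge L$, and is otherwise within
\[
\frac1\mu\sum_{l=d_{\min}}^{L-1}\frac1l\approx\frac1\mu\ln\frac{L}{d_{\min}}
\]
of the optimum. Their bound for the non-preemptive scheme SEDPT-R is larger by $1/\mu$. They also give examples, with two different codes, in which these two schemes are not optimal. The on-line schemes analyzed here are theirs. Their bounds remain smaller than $2/\mu$ when $d_{\min}$ is close to $L$, but they are unbounded as $L/d_{\min}$ grows. Logarithmic gaps for replicated and uncoded tasks, under more general distributions, appear in~\cite{sunrep,sunbatch}. We know of no earlier classification of the codes, and of no earlier lower bound in this model that applies to all preemptive on-line schemes.

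We borrow several ideas. Comparing partial sums of remaining work goes back to Smith~\cite{smith}, and its version for unassigned chunks is used in~\cite{sun,sunrep,sunbatch}. Comparison with one fast server is used in~\cite{sun,grosof}. Leonardi and Raz~\cite{leonardi} obtain on-line lower bounds by building up a backlog in rounds and then charging it to many later jobs, and Section~\ref{sec:limit} follows this pattern. In other models, it is known that delay can be reduced by deferring parallelizable work~\cite{berg17,berg20} or by serving a larger job to avoid later idleness~\cite{sek}.

\section{SYSTEM MODEL}\label{sec:model}

Request $i$ asks for a file stored with an $(n_i,k_i)$ MDS code, which has $p_i=n_i-k_i$ parity chunks. Each of the $L$ threads downloads one chunk at a time, and the downloading times are i.i.d.\ exponential with rate $\mu$. A request departs when $k_i$ distinct chunks have been downloaded, and its other downloads are then terminated. Downloads may also be preempted at no cost. \textbf{From now on the time unit is $1/\mu$, so that $\mu=1$.} When there is a single code we write $n,k,p$.

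Let $r_i(t)$ be the number of chunks that request $i$ still needs, and let $a_i(t)$ be its number of threads. An unfinished request has $r_i+p_i$ chunks left in the cloud. The constraints are therefore
\[
a_i\le c_i:=\min\{L,r_i+p_i\},\qquad b:=\sum_i a_i\le L .
\]
Let $N(t)$ be the number of unfinished requests in the system, and let $R(t)$ be the sum of their $r_i$. An allocation is \emph{work-conserving} if $b$ is as large as the constraints permit. For a single code this means $b=\min\{L,R+pN\}$.

\subsection{Problem Formulation}

An \emph{instance} $I$ is a finite sequence of $|I|$ requests with given arrival times and codes. A scheme may be randomized, but it never knows the outcome of an unfinished download. It is \emph{on-line} if it does not know future arrivals either. The mean delay of a scheme $\pi$ is
\[
D_\pi(I)=\frac1{|I|}\,\E\int_0^\infty N^\pi(t)\,dt .
\]
We only need to consider schemes for which this is finite. Let $D^*(I)$ be the infimum over all schemes, including those designed for $I$.

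\begin{definition}
For a single $(n,k)$ code, the \emph{gap} of a scheme and the \emph{price of unknown arrivals} are
\begin{align*}
\gap(\pi)&=\sup_I\,[D_\pi(I)-D^*(I)],\\
\Gamma(n,k,L)&=\inf_{\pi\text{ on-line}}\gap(\pi).
\end{align*}
An on-line scheme is \emph{delay-optimal} if its gap is zero.
\end{definition}

An on-line scheme can always bet on one particular instance. Hence this is the notion of optimality in~\cite[Definition~2]{sun}, applied to finite instances.

\subsection{Thread Allocation Schemes}

\begin{enumerate}
\item \textsf{The fewest-remaining-first (FRF) scheme}: At all times, go through the unfinished requests in increasing order of $r_i$ and give each as many threads as possible. This is SERPT-R of~\cite{sun}.
\item \textsf{The greedy scheme} ($\gr$): Call an arrived request \emph{open} if it is unfinished and $a_i<r_i+p_i$, and \emph{closed} otherwise. Each free thread goes to the open request with the smallest $e_i:=r_i-a_i$, with ties broken by arrival order. No download is preempted. This is SEDPT-R of~\cite{sun}.
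\end{enumerate}
For a single code, the greedy scheme serves requests in arrival order and passes on the threads that a request cannot use. When $n\ge L+k-1$ it is the greedy scheme of~\cite{chen}.

To see why future arrivals matter, take the $(4,2)$ code with $L=5$ and two requests that need $2$ chunks and $1$ chunk. The next completion leads to the state $(2)$ or $(1,1)$, and the dispatcher can favor either.

\textbf{Case 1)} If nothing else arrives, the objective is $\E\int N\,dt$. It equals $7/12$ from $(2)$ and $11/15$ from $(1,1)$, so $(2)$ is better.

\textbf{Case 2)} If a large burst is coming, each leftover chunk delays the whole burst, so the dispatcher wants $R$ to be small. Now $\E\int R\,dt$ equals $5/6$ from $(2)$ and $11/15$ from $(1,1)$. Thus $(1,1)$ is better for some burst times.

\subsection{A Common Clock}

We run all schemes on one Poisson process of \emph{ticks} with rate $L$. Each tick has an independent label $U$, uniform on $\{1,\dots,L\}$. A scheme lists its threads in an order determined by the past, with busy threads first. The tick completes the download of the $U$-th thread if that thread is busy. By memorylessness, this gives each scheme its correct law.

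Request $i$ completes chunks at rate $a_i$, and it leaves each level $r=1,\dots,k_i$ exactly once. Hence, for any function $f$,
\begin{equation}\label{eq:basic}
\E\int a_i f(r_i)\,dt=\sum_{r=1}^{k_i}f(r).
\end{equation}

Let $J(t)$ be the number of arrivals so far. For $0\le j\le J$, let $S_j$ be the sum of the $j$ smallest $r_i$, where finished requests count with $r_i=0$. Simultaneous arrivals are processed one by one. The arrival of request $i$ causes the update
\begin{equation}\label{eq:arrival}
S_j\leftarrow\min\{S_j,\,S_{j-1}+k_i\},\qquad 1\le j\le J+1,
\end{equation}
with $S_{J+1}=\infty$ on the right. This update preserves componentwise inequalities between two systems.

\section{ANALYSIS OF THE OPTIMAL CASES}\label{sec:opt}

The three cases below share one property: the number of threads that a set of requests can use depends only on the total number of chunks they need.

\begin{theorem}\label{thm:opt}
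Suppose that all files have the same number $p$ of parity chunks, and that $p=0$, or $p\ge L-2$, or all $k_i=1$. Then FRF attains $D^*(I)$ for every instance $I$. For a single code with $k=1$ or $n\ge L+k-2$, so does the greedy scheme.
\end{theorem}

\begin{IEEEproof}
Let $\varphi(S)=\min\{L,(p+1)S\}$. Any set of unfinished requests satisfies
\begin{equation}\label{eq:phi}
\min\Big\{L,\sum(r_i+p)\Big\}=\varphi\Big(\sum r_i\Big).
\end{equation}
This is clear if $p=0$ or all $r_i=1$. Otherwise $p\ge L-2$ and some $r_i\ge2$, so both sides equal $L$.

Run FRF and any scheme $\pi$ on the common clock, each listing its busy threads in increasing order of $r_i$. Let $x$ and $y$ be their respective vectors $(r_i)$, sorted increasingly and including zeros. We show by induction over events that $S_j(x)\le S_j(y)$ for all $j$. Arrivals preserve this by~\eqref{eq:arrival}.

A tick lowers each sum by at most one. So it suffices to consider an index $j$ for which $S_j(x)=S_j(y)$ before the tick and $S_j(y)$ decreases. Let $l\ge j$ be the last index with $y_l=y_j$. Scheme $\pi$ serves a request with $r_i\le y_j$, and so $U\le\varphi(S_l(y))$.

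Since $S_{j-1}(x)\le S_{j-1}(y)$, we have $x_j\ge y_j$. Therefore
\[
S_l(x)\ge S_j(x)+(l-j)x_j\ge S_l(y)\ge S_l(x).
\]
Equality holds throughout, so $x_l=x_j$ and $S_l(x)=S_l(y)$. By~\eqref{eq:phi}, FRF gives its first $l$ requests exactly $\varphi(S_l(x))\ge U$ threads. It thus serves a request with $r_i\le x_j$, and $S_j(x)$ decreases as well.

It follows that $x$ always has at least as many zeros as $y$. Hence $N^{\mathrm{FRF}}(t)\le N^\pi(t)$ for all $t$.

For the last claim, we check that under the greedy scheme the unfinished requests, taken in arrival order, are sorted by $r_i$. This is trivial for $k=1$. Let $p\ge L-2$. If two requests hold threads, the earlier one is closed and holds $r_i+p\le L-1$ threads, so it has $r_i=1$. Unfinished requests without threads come last and have $r_i=k$. Hence the greedy scheme is FRF.
\end{IEEEproof}

\section{ANALYSIS OF THE REMAINING CASES}\label{sec:none}

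In this section there is a single code. A \emph{state} $x$ is the multiset of the values $r_i$ of the unfinished requests, and $X(t)$ is the state at time $t$. Let $x^i$ be the state after one more chunk of request $i$ is downloaded.

For $\psi\in\{N,R\}$, let $V_\psi(x)$ be the minimum of $\E\int\psi\,dt$ from state $x$ without further arrivals. This is a finite Markov decision problem. Its optimality equation says that
\[
\xi_\psi(x,a):=\psi(x)-\sum_i a_i\,[V_\psi(x)-V_\psi(x^i)]
\]
has minimum zero over the allocations $a$. By Dynkin's formula, for any scheme and any $t$ no earlier than the last arrival,
\begin{equation}\label{eq:dynkin}
\E\int_t^\infty\psi\,du=\E V_\psi(X(t))+\E\int_t^\infty\xi_\psi\,du .
\end{equation}

We have $V_N(x^i)\le V_N(x)$ and $V_R(x^i)<V_R(x)$. Indeed, the system started at $x^i$ can copy the allocation of the one started at $x$, omitting the threads that request $i$ cannot use. It stays one chunk ahead until an omitted thread completes, and the two systems agree from then on. Consequently, some optimal scheme for $V_N$ is work-conserving, and \emph{every} allocation with $\xi_R=0$ is work-conserving.

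The next lemma shows that a good on-line scheme must keep the backlog $R$ small at all times.

\begin{lemma}\label{lem:burst}
Run an on-line scheme $\pi$ and any scheme $\pi'$ on an instance $I$. For every time $T$ after the last arrival,
\[
\gap(\pi)\ge\frac{\E R^\pi(T)-\E R^{\pi'}(T)}{L}.
\]
\end{lemma}

\begin{IEEEproof}
Call a request \emph{fresh} if $r_i=k$ and \emph{partial} if $0<r_i<k$. Write $x\oplus M$ for the state $x$ with $M$ fresh requests added. Define
\[
Q(R)=\frac{R(R+1)}{2kL},\qquad h(x)=V_N(x)-Q(R(x)).
\]
The function $h$ has three properties.

(i) $h\ge0$. This holds because $N\ge R/k$ and each value of $R$ lasts at least $1/L$ in expectation.

(ii) $h(x\oplus1)\le h(x)+C$, where $C=L+k$. To see this, serve $x$ with a work-conserving optimal scheme. Since $b\ge\min\{L,R\}$, this takes expected time at most $R(x)/L+L$. Then serve the added request, in expected time at most $k$. Finally, use $Q(R+k)-Q(R)\ge R/L$.

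(iii) If an allocation in state $x$ uses all $L$ threads and $x'$ is the next state, then $V_N(x)\le N(x)/L+\E V_N(x')$, and so
\[
h(x)\le\frac{N(x)-R(x)/k}{L}+\E h(x').
\]
The numerator is at most the number of partial requests.

Let $K=\max\{L,|I|\}$, and let $\mathcal X$ be the finite set of states with at most $K$ requests. Let $u_M$ and $l_M$ be the maximum and minimum of $h(x\oplus M)/M$ over $x\in\mathcal X$. Both are bounded by (i) and (ii). We claim that
\begin{equation}\label{eq:span}
\liminf_{M\to\infty}\,(u_M-l_M)=0 .
\end{equation}

Fix $x,y\in\mathcal X$. We steer $y\oplus M$ to a state $x\oplus M'$ while keeping all threads busy. An \emph{attempt} plans to finish all partial requests, and then to lower fresh requests one at a time to the partial entries of $x$. One thread serves the request that is next in the plan. The other threads serve partial requests as far as possible, and fresh requests otherwise. If a completion departs from the plan, a new attempt begins.

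The other threads touch a fresh request only when there are fewer than $L$ partial requests. So there are never more than $K$ partial requests. An attempt therefore lasts at most $2kK$ completions, and it succeeds with probability at least $L^{-2kK}$.

Given $\epsilon>0$, there is thus an integer $m_0$ such that, for all large $M$, success occurs within $m_0$ completions with probability at least $1-\epsilon$. Stop at success or after $m_0$ completions. The final state is $z\oplus M'$, with $z\in\mathcal X$ and $|M'-M|\le m_1:=m_0+K$, and $z=x$ on success. Properties (i)--(iii) give
\[
h(y\oplus M)\le h(x\oplus(M-m_1))+\epsilon CM+O(1)
\]
as $M\to\infty$. Since $x,y,\epsilon$ are arbitrary, $\limsup u_M\le\limsup l_M$. A subsequence along which $l_M$ tends to its upper limit proves~\eqref{eq:span}.

Now add $M$ requests to $I$ at time $T$. Since $\pi$ is on-line, its behavior before $T$ does not change. Its expected total delay is therefore at least $\E V_N(X^\pi(T)\oplus M)$, where $X^\pi(T)\in\mathcal X$ refers to $I$. Following $\pi'$ until $T$ and then acting optimally costs at most $|I|T+\E V_N(X^{\pi'}(T)\oplus M)$. On $\mathcal X$ we have $Q(R+Mk)=Q(Mk)+MR/L+O(1)$. Hence the difference of the two costs is at least
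\[
M\Big[\frac{\E R^\pi(T)-\E R^{\pi'}(T)}{L}-(u_M-l_M)\Big]-O(1).
\]
Divide by $M+|I|$ and apply~\eqref{eq:span}.
\end{IEEEproof}

\begin{theorem}\label{thm:none}
If $k\ge2$ and $k<n<L+k-2$, then $\Gamma(n,k,L)>0$. Consequently, a single $(n,k)$ code admits a delay-optimal on-line scheme if and only if $k=1$, $n=k$, or $n\ge L+k-2$.
\end{theorem}

\begin{IEEEproof}
Here $1\le p\le L-3$. Let $q=\lceil L/(p+1)\rceil\ge2$, so that $(q-1)(p+1)<L\le q(p+1)$.

First, we find a state in which the objectives $N$ and $R$ conflict. Let $x^*=(2,1,\dots,1)$ have $q$ entries. Its successors are $\alpha=(1,\dots,1)$ with $q$ entries and $\beta=(2,1,\dots,1)$ with $q-1$ entries. In $\beta$, and in every state that follows $\alpha$ or $\beta$, all available chunks can be requested at once. With $v=(q-1)/(p+1)$, this gives
\begin{gather*}
V_N(\alpha)=V_R(\alpha)=v+\frac qL,\\
V_N(\beta)=v+\frac1{p+2},\qquad V_R(\beta)=v+\frac2{p+2}.
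\end{gather*}
We also have
\[
\frac1{p+2}<\frac qL<\frac2{p+2}.
\]
The left inequality follows from $L\le q(p+1)$. For $q=2$, the right one says $p+2<L$. For $q\ge3$, it follows from
\[
2L\ge2(q-1)(p+1)+2=q(p+2)+p(q-2).
\]

Thus $V_N(\beta)<V_N(\alpha)$. In state $x^*$, an allocation with $\xi_N=0$ must then give $(q-1)(p+1)$ threads to the requests with $r_i=1$, which leaves at most $p+1$ threads. Also $V_R(\alpha)<V_R(\beta)$, so an allocation with $\xi_R=0$ must give $p+2$ threads to the request with $r_i=2$. Call a pair $(x,a)$ \emph{bad} if $\xi_N+\xi_R>0$. We have shown that every pair $(x^*,a)$ is bad.

Next, we show that a scheme with a small gap is rarely in a bad pair. Let $\pi$ be on-line with $\gap(\pi)\le\delta$, where $0<\delta\le1$. The implied constants below depend only on $n,k,L$. For $1\le j\le q$, let $I_j$ have one arrival at each of the times $0,\dots,j-1$, and put $t=j-1$.

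On $I_j$, compare $\pi$ with the scheme that follows $\pi$ until $t$ and then attains $V_N$. By~\eqref{eq:dynkin},
\[
\E\int_t^\infty\xi_N\,du\le q\delta,\qquad \E\int_t^\infty N\,du=O(1).
\]
Since $N$ is nonincreasing after $t$, we get $\E N(t+H)=O(1/H)$ for $H>0$. We also have $R\le kN$ and $V_N(x)=O(N(x))$. Applying~\eqref{eq:dynkin} at time $t+H$ therefore yields
\[
\E\int_{t+H}^\infty R\,du=O(1/H+\delta).
\]
Let $\pi'$ follow $\pi$ until $t$ and then attain $V_R$. By~\eqref{eq:dynkin} and Lemma~\ref{lem:burst},
\begin{align*}
\E\int_t^\infty\xi_R\,du&=\int_t^\infty(\E R^\pi-\E R^{\pi'})\,du\\
&\le HL\delta+O(1/H+\delta).
\end{align*}
For $H=\delta^{-1/2}$, this is $O(\sqrt\delta)$.

Before time $j$, the on-line scheme $\pi$ acts on $I_q$ as it does on $I_j$. There are finitely many pairs with at most $q$ requests, so $\xi_N+\xi_R$ is bounded away from zero on the bad ones. Hence, on $I_q$, the expected time $t_{\rm bad}$ spent in bad pairs during $(0,q)$ is $O(\sqrt\delta)$.

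Finally, we bound $t_{\rm bad}$ from below. List the threads of the newest request first. Consider the event that each interval $(j-1,j)$, $1\le j\le q$, contains exactly $k-1$ ticks, all with label $1$. It has probability $(e^{-L}/(k-1)!)^q$.

Suppose that on this event no tick finds a bad pair. Then each tick finds a work-conserving allocation. By induction, the older requests all have $r_i=1$ and hold at most $(q-1)(p+1)<L$ threads. So the newest request has a thread and receives the tick. The last tick then finds the state $x^*$, which is a contradiction.

The expected number of ticks in $(0,q)$ that find a bad pair is $Lt_{\rm bad}$. Hence $Lt_{\rm bad}\ge(e^{-L}/(k-1)!)^q$, and $\delta$ is bounded away from zero. The classification now follows from Theorem~\ref{thm:opt}.
\end{IEEEproof}

\section{ANALYSIS OF THE GREEDY SCHEME}\label{sec:greedy}

\subsection{Arbitrary Codes}

In the \emph{pooled queue}, each tick removes one chunk from the unfinished request with the smallest $r_i$, if there is one. This is how FRF would behave with unlimited parity chunks. Let $N^\circ$ be its number of unfinished requests, and define
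\[
W=\frac1{|I|}\E\int(N^\circ-1)^+dt,\quad
\tau_i=\sum_{r=1}^{k_i}\frac1{\min\{L,r+p_i\}}.
\]
Thus $W$ is the mean waiting time in the pooled queue, and $\tau_i$ is the expected delay of request $i$ when it is alone. Let $\bar\tau$ be the average of the $\tau_i$.

\begin{theorem}\label{thm:two}
For every $L$ and every instance $I$, with arbitrary MDS codes,
\[
W+\bar\tau-\frac{L-1}{L}\le D^*(I)\le D_\gr(I)\le W+\bar\tau+1 .
\]
In particular, $D_\gr(I)-D^*(I)<2$.
\end{theorem}

\begin{IEEEproof}
Let $Z_j$ be the sums $S_j$ of the pooled queue. From the $j$-th arrival on, $Z_j$ never increases, and each tick lowers it by one while it is positive. Together with~\eqref{eq:arrival}, this gives $Z_j\le S_j$ for every scheme.

\emph{Lower bound.} We first show that every allocation satisfies
\begin{equation}\label{eq:knap}
N-\sum_{i:\,r_i>0}\frac{a_i}{c_i}\ge\#\{j<J:S_j\ge L\}.
\end{equation}
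This is trivial if $S_J<L$. Otherwise, index the arrived requests in increasing order of $r_i$, and let $l$ be the first index with $S_l\ge L$. Put $w_i=\min\{r_i,L\}$. Put $f_i=a_i/c_i$ for unfinished requests and $f_i=1$ for finished ones. Then $0\le f_i\le1$ and $\sum_if_iw_i\le L\le\sum_{i\le l}w_i$, so
\[
w_l\Big(\sum_if_i-l\Big)\le\sum_{i\le l}(f_i-1)w_i+\sum_{i>l}f_iw_i\le0 .
\]
Since $w_l>0$, we get $J-\sum_if_i\ge J-l$, which is~\eqref{eq:knap}.

Because $Z_j\le S_j$, the right side of~\eqref{eq:knap} is at least
\[
(N^\circ-1)^+-\#\{j<J:1\le Z_j\le L-1\}.
\]
For each $j$, at most $L-1$ ticks find $Z_j$ in $[1,L-1]$. The expected time that $Z_j$ spends there is thus at most $(L-1)/L$. By~\eqref{eq:basic}, $\E\int a_i/c_i\,dt=\tau_i$. Integrating~\eqref{eq:knap} proves the lower bound.

\emph{Upper bound.} Under the greedy scheme, a closed request stays closed and has $e_i\le0$. List the closed requests first, in order of closing, and then the open requests in priority order.

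Only the first open request receives threads. It can be overtaken only by a new request with a smaller value $e_i=k_i\ge1$. Hence every other open request has $e_i\ge1$ and cannot finish. Moreover, a completion that does not finish request $i$ leaves $e_i$ unchanged. So ticks never reorder the list.

Let $A_j$ be the sum of the first $j$ values $e_i$, and let $\sigma_j$ be the time of the $j$-th closing. An arrival updates $A_j$ by rule~\eqref{eq:arrival}, and handing out free threads can only lower it.

Between the $j$-th arrival and $\sigma_j$, all threads are busy. Consider a tick strictly inside this period that frees $f\ge1$ threads. If $f>1$, one of the first $j$ requests has finished, and its $e_i$ has risen from $1-f$ to $0$. All $f$ threads then go to the first $j$ requests. In every case $A_j$ falls by exactly one. From $\sigma_j$ on, $A_j\le0$. By induction over events,
\begin{equation}\label{eq:AZ}
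A_j\le Z_j\quad\text{at all times.}
\end{equation}

Let $t_j$ be the time at which $Z_j$ reaches zero. Let $\rho_j\le L$ be the number of chunks that the $j$-th request to close still needs at $\sigma_j$. We claim that $(t_j,\sigma_j]$ contains at most $L-\rho_j$ ticks.

We may assume $\sigma_j>t_j$, in which case $\sigma_j$ is a tick. On $[t_j,\sigma_j)$, with requests indexed by list position,
\[
A_j+L=\sum_{i\le j}r_i+\sum_{i>j}a_i .
\]
By~\eqref{eq:AZ}, this quantity is at most $L$ at $t_j$. It never rises, and it falls by one at each tick in $(t_j,\sigma_j)$. The tick at $\sigma_j$ either lowers the first sum or belongs to a thread counted in the second. So the quantity is at least $\rho_j+1$ just before $\sigma_j$. This proves the claim.

Both $t_j$ and $\sigma_j$ are stopping times, and ticks have rate $L$. The claim therefore gives
\[
\E[\sigma_j+\rho_j/L]\le\E t_j+1 .
\]
If request $i$ is the $j$-th to close, its conditional expected remaining delay is
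\[
\sum_{r=1}^{\rho_j}\frac1{\min\{L,r+p_i\}}\le\tau_i-\frac{k_i}{L}+\frac{\rho_j}{L}.
\]
The expected departure times thus sum to at most $\sum_j\E t_j+|I|+\sum_i(\tau_i-k_i/L)$. The $t_j$ are the departure times of the pooled queue, whose expected total delay is $|I|W+\sum_ik_i/L$. The upper bound follows.
\end{IEEEproof}

\subsection{A Single Code}

For a single code, define
\[
\gamma=\frac kn-\frac1{p+1}=\frac{(k-1)p}{n(p+1)}\in[0,1).
\]

\begin{theorem}\label{thm:single}
For a single $(n,k)$ code and every $L$, we have $\gap(\gr)\le\gamma+k/L$.
\end{theorem}

\begin{IEEEproof}
Fix an instance $I$ and a scheme $\pi$. Write $N=R/k+G$, where $G=\sum_{i:\,r_i>0}(1-r_i/k)$. We compare the two terms separately.

Every scheme has $R^\pi\ge b^\pi/(p+1)$. Whenever $b^\gr<L$, we have $b^\gr=R^\gr+pN^\gr\ge(n/k)R^\gr$. The difference $R^\gr-R^\pi$ rises only at a tick with $b^\gr<U\le b^\pi$, and just before such a tick it is at most $\gamma U$. Hence it never exceeds $\gamma L+1$. Treating the cases $b^\gr<L$ and $b^\gr=L$ separately, we get
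\[
R^\gr-R^\pi\le\frac kn\,b^\gr-\frac{b^\pi}{p+1}+\frac{b^\gr}{L}.
\]
By~\eqref{eq:basic}, $\E\int b\,dt=k|I|$ for both schemes. Therefore
\begin{equation}\label{eq:R}
\frac1k\,\E\int(R^\gr-R^\pi)\,dt\le|I|\Big(\gamma+\frac1L\Big).
\end{equation}

Let $\theta=\sum_{r=1}^k(1-r/k)/\min\{L,r+p\}$. By~\eqref{eq:basic}, every scheme satisfies
\[
\E\int G\,dt=|I|\theta+\E\int\sum_{i:\,r_i>0}\Big(1-\frac{r_i}k\Big)\Big(1-\frac{a_i}{c_i}\Big)dt .
\]
In particular, $\E\int G^\pi dt\ge|I|\theta$. Under the greedy scheme, closed unfinished requests have $a_i=c_i$, and all open requests except the first have $r_i=k$. The sum is thus at most $(k-1)/k$, and it vanishes unless all threads are busy. The expected time with all threads busy is at most $k|I|/L$. Hence
\begin{equation}\label{eq:G}
\E\int G^\gr dt\le|I|\Big(\theta+\frac{k-1}{L}\Big).
\end{equation}
Combining these bounds with~\eqref{eq:R} completes the proof.
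\end{IEEEproof}

\section{ANALYSIS OF HIGH-RATE CODES}\label{sec:limit}

We now show that no on-line scheme improves asymptotically on Theorem~\ref{thm:single} for high-rate codes with many threads. A scheme that knows a burst is coming can hold back nearly finished requests and use them to fill idle threads. An on-line scheme cannot afford to do so, because the burst may never come.

\begin{theorem}\label{thm:limit}
Along any sequence of parameters with $k/n\to1$ and $L/k\to\infty$,
\[
\Gamma(n,k,L)=1-\frac1{n-k+1}+o(1),
\]
and $\gap(\gr)=\Gamma(n,k,L)+o(1)$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:single} gives the upper bound. For the lower bound, we may assume $1\le p<k$ and $n\le L$. We need only consider on-line schemes $\pi$ with $\gap(\pi)\le1$.

Fix integers $\nu,B\ge2$ and a number $\epsilon\in(0,1)$. Put
\[
s=\lceil\epsilon p\rceil,\qquad m=\lceil BL/s\rceil\le\frac{2BL}{s},\qquad P=\frac{mk}{L}>1 .
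\]
The instance $I$ consists of $\nu$ consecutive rounds of length $P$, with $m$ arrivals at the start of each round. Let $T=\nu P$. We compare two backlogs at time $T$.

\emph{Step 1: a scheme with a small backlog.} Let $\pi'$ be a work-conserving scheme that gives preemptive priority to requests with $r_i>s$. Put $Y=\sum_i(r_i-s)^+$.

In round $j$, let $\zeta_j$ be the first time at which $\sum_{i:\,r_i>s}(r_i+p)\le L$. Until then, all threads serve requests with $r_i>s$. So each of the $m$ new requests has $r_i\ge s$ at $\zeta_j$, which gives $R(\zeta_j)\ge BL$. Also $Y(\zeta_j)\le L$.

For the rest of the round, each tick lowers $Y$ by one with probability at least $Y/L$. Let $Y_j$ be the value of $Y$ after $(B-1)L$ further ticks, with $Y_j=0$ if the round ends first. Then
\[
\E Y_j\le L(1-1/L)^{(B-1)L}\le Le^{1-B}.
\]

A thread is idle only if $R+pN<L$. This cannot happen until those ticks have occurred. Since $\min\{r,s\}\le(r+p)s/(s+p)$, at any idle instant of round $j$ we have
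\[
R\le Y_j+\frac{Ls}{s+p},
\]
and this bound persists to the end of the round. A round without idle instants changes $R$ by $mk-\Pi_j$, where its number of ticks $\Pi_j$ is Poisson with mean $mk$. Hence
\[
R^{\pi'}(T)\le\frac{Ls}{s+p}+\sum_{j=1}^\nu\big(Y_j+|mk-\Pi_j|\big).
\]
Now $\E|mk-\Pi_j|\le\sqrt{mk}\le\sqrt{2BLk}=o(L)$, and $s/(s+p)\le1/(p+1)+\epsilon$. Thus
\begin{equation}\label{eq:off}
\frac{\E R^{\pi'}(T)}{L}\le\frac1{p+1}+\epsilon+\nu e^{1-B}+o(1).
\end{equation}

\emph{Step 2: the on-line scheme holds back few requests.} We have $D_\pi(I)\le D_\gr(I)+1$ and $\theta\le\ln(n/p)$. Using $G=N-R/k$ with~\eqref{eq:R} and~\eqref{eq:G}, we obtain
\[
\E\int G^\pi dt\le\nu m\Big(1+\theta+\gamma+\frac kL\Big)\le\nu m\Big(3+\ln\frac np\Big).
\]
Let $g(t)=\E G^\pi(t)$. Arrivals do not change $G$, and a completion raises it by at most $1/k$. So $g(0)=0$, and $g$ rises at rate at most $L/k$. It follows that $\int_0^tg\,du\ge kg(t)^2/(2L)$. Since $m\le2BL/(\epsilon p)$,
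\[
\Big(\frac{p\,g(t)}{L}\Big)^2\le\frac{4\nu B}{\epsilon}\cdot\frac pk\Big(3+\ln\frac np\Big).
\]
The right side tends to zero because $p/k\to0$. Therefore $\eta:=p/k+\sup_tp\,g(t)/L$ tends to zero, uniformly in $\pi$.

\emph{Step 3: its backlog builds up.} Let $w(t)=\E R^\pi(t)/L$. Each batch of arrivals raises $w$ by $P$. Between batches, $-w'=\E b^\pi/L$ almost everywhere. Since $b\le L$ and $b\le R+pN=(1+p/k)R+pG$,
\begin{equation}\label{eq:ode}
-w'\le1,\qquad -w'\le\min\{1,w\}+\eta .
\end{equation}
Define $\ell_0=0$ and $\ell_j=e^{\ell_{j-1}-1}$. This sequence increases to $1$. We show by induction that $w(jP-)\ge\ell_j-j\eta$, which is trivial for $j=0$.

By the induction hypothesis and the first inequality in~\eqref{eq:ode},
\[
w(jP-1)\ge1+\ell_{j-1}-(j-1)\eta .
\]
Let $z$ solve $z'=-\min\{1,z\}$ with $z(jP-1)=1+\ell_{j-1}$. Then $z(jP)=\ell_j$. By the second inequality in~\eqref{eq:ode}, $(z-w)'\le\eta$ wherever $z>w$. Hence $z-w\le j\eta$ at the end of the round, which completes the induction. In particular,
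\begin{equation}\label{eq:on}
\frac{\E R^\pi(T)}{L}\ge\ell_\nu-o(1).
\end{equation}

Lemma~\ref{lem:burst}, together with~\eqref{eq:off} and~\eqref{eq:on}, gives
\[
\gap(\pi)\ge\ell_\nu-\frac1{p+1}-\epsilon-\nu e^{1-B}-o(1),
\]
uniformly in $\pi$. Let $\epsilon\to0$ and $B\to\infty$, and then let $\nu\to\infty$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

We studied what a dispatcher loses by not knowing future arrivals, for i.i.d.\ exponential downloading times with preemption allowed. It loses nothing exactly when $k=1$, $n=k$, or $n\ge L+k-2$. For high-rate codes with $L\gg k$, the worst-case loss is asymptotically $1-1/d$ chunk downloading times per request, and the greedy scheme attains this value. For all MDS codes and all $L$, the greedy scheme loses less than two chunk downloading times.

Two questions remain open. The best constant that holds for all mixtures of codes lies between $1$ and $2$, and we do not know its value. Our lower bounds also rely on bursts at chosen times, so they do not determine the loss of the greedy scheme under Poisson arrivals.

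\begin{thebibliography}{14}
\bibitem{chen} S.~Chen, Y.~Sun, U.~C. Kozat, L.~Huang, P.~Sinha, G.~Liang, X.~Liu, and N.~B. Shroff, ``When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds,'' in \emph{IEEE INFOCOM}, 2014, arXiv:1404.6687.
\bibitem{sun} Y.~Sun, Z.~Zheng, C.~E. Koksal, K.-H. Kim, and N.~B. Shroff, ``Provably delay efficient data retrieving in storage clouds,'' in \emph{IEEE INFOCOM}, 2015, arXiv:1501.01661.
\bibitem{huang} L.~Huang, S.~Pawar, H.~Zhang, and K.~Ramchandran, ``Codes can reduce queueing delay in data centers,'' in \emph{IEEE ISIT}, 2012.
\bibitem{shah} N.~B. Shah, K.~Lee, and K.~Ramchandran, ``When do redundant requests reduce latency?'' in \emph{Allerton Conference}, 2013.
\bibitem{joshi} G.~Joshi, Y.~Liu, and E.~Soljanin, ``On the delay-storage trade-off in content download from coded distributed storage systems,'' arXiv:1305.3945.
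\bibitem{liang} G.~Liang and U.~C. Kozat, ``FAST CLOUD: Pushing the envelope on delay performance of cloud storage with coding,'' arXiv:1301.1294.
\bibitem{sunrep} Y.~Sun, C.~E. Koksal, and N.~B. Shroff, ``On delay-optimal scheduling in queueing systems with replications,'' arXiv:1603.07322.
\bibitem{sunbatch} Y.~Sun, C.~E. Koksal, and N.~B. Shroff, ``Near delay-optimal scheduling of batch jobs in multi-server systems,'' arXiv:2309.16880.
\bibitem{smith} D.~R. Smith, ``A new proof of the optimality of the shortest remaining processing time discipline,'' \emph{Operations Research}, vol.~26, no.~1, 1978.
\bibitem{grosof} I.~Grosof, Z.~Scully, and M.~Harchol-Balter, ``SRPT for multiserver systems,'' \emph{Performance Evaluation}, 2018.
\bibitem{leonardi} S.~Leonardi and D.~Raz, ``Approximating total flow time on parallel machines,'' \emph{J. Comput. Syst. Sci.}, vol.~73, no.~6, 2007.
\bibitem{berg17} B.~Berg, J.-P. Dorsman, and M.~Harchol-Balter, ``Towards optimality in parallel scheduling,'' arXiv:1707.07097.
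\bibitem{berg20} B.~Berg, M.~Harchol-Balter, B.~Moseley, W.~Wang, and J.~Whitehouse, ``Optimal resource allocation for elastic and inelastic jobs,'' arXiv:2005.09745.
\bibitem{sek} I.~Grosof and D.~Hurtado-Lange, ``Outperforming multiserver SRPT at all loads,'' arXiv:2510.25963.
\end{thebibliography}

\end{document}
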